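# Beyond Partitioning: Pareto Optimality at the Optimal Rate for Arbitrary Variable Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Objectives in multi-task and federated learning often depend on different subsets of the variables. RP-MGDA exploits this by partitioning the variables. It guarantees Pareto stationarity on termination, and Pareto optimality for certain structures. We characterize the structures on which a partition can certify optimality, and analyze a descent method that needs no partition. If each objective is strongly convex in its own variables with condition number $\kappa$, the method converges to a Pareto optimal point for every structure. It reduces the Pareto gap by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ gradient evaluations. We prove a matching lower bound for all randomized algorithms whose output worsens no objective, so acceleration is impossible uniformly over structures. For each fixed structure, however, we attain the accelerated complexity $O(\sqrt\kappa\log(1/\varepsilon))$, up to an explicit additive term independent of $\varepsilon$.

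## 1 Introduction

Many learning problems ask a single model to serve several objectives. The Multiple Gradient Descent Algorithm (MGDA) (Mukai, 1980; Fliege & Svaiter, 2000; Désidéri, 2012) suits such problems because it never improves one objective at the expense of another. However, it stops at any Pareto stationary point, and such a point can be dominated even in simple convex problems.

The paper introducing RP-MGDA, cited below as [RP], traces this failure to objectives that ignore some variables. It runs MGDA separately on the blocks of a refined partition. Its Theorem 1 states that terminal points are Pareto stationary. Its Theorem 2 exhibits a structure, personalized federated learning, on which they are Pareto optimal. Hu & Yu (2025) develop this approach further.

In this paper, we obtain Pareto optimality for all structures and determine its worst-case cost. Our contributions are as follows:

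- In §3.2 and §4.1, we show that a partition can certify optimality exactly when a reduced dependency graph is a forest (Proposition 1).
- In §4.2 and §4.3, we analyze a descent method that controls the stopping criteria of all partitions simultaneously. Under individual strict convexity it converges to a Pareto optimal point (Theorem 1).
- In §4.3, we prove our main result: under individual strong convexity, the minimax query complexity is $\Theta(\kappa\log(1/\varepsilon))$, and this method attains it (Theorem 2).
- In §4.4, we show that acceleration becomes possible after an initial phase whose length depends only on $\kappa$ and the size of the structure (Theorem 3).

## 2 Background

In this section, we fix the setting and recall the relevant solution concepts and algorithms.

### 2.1 Multi-objective optimization with variable structure

We minimize $f=(f_1,\dots,f_m)$ over $w=(w_1,\dots,w_n)$, where each variable $w_j$ is a finite-dimensional real vector. Vector inequalities are componentwise.

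Objective $f_i$ depends only on the variables in a known nonempty set $S_i\subseteq[n]$, and these sets cover $[n]$. Write
$$N(B)=\{i:S_i\cap B\ne\emptyset\},\qquad \|d\|_i^2=\sum_{j\in S_i}\|d_j\|^2 .$$
All gradients are $L$-Lipschitz, so
$$f_i(w+d)\le f_i(w)+q_i(w;d),\qquad q_i(w;d):=\langle\nabla f_i(w),d\rangle+\tfrac L2\|d\|_i^2. \tag{1}$$

The problem is *individually strictly convex* if each $f_i$ is strictly convex as a function of $(w_j)_{j\in S_i}$. *Individual $\mu$-strong convexity* is defined likewise, and then $\kappa=L/\mu$. A *query* returns all values and gradients at one point.

### 2.2 Pareto optimality and the Pareto gap

A point $w$ is *Pareto optimal* if $f(y)\le f(w)$ implies $f(y)=f(w)$. It is *Pareto stationary* if $0\in\operatorname{conv}\{\nabla f_i(w)\}$. We measure suboptimality by the value of Benson's (1978) test problem.

**Definition 1** (Pareto gap). $u(w)=\sup\{\sum_i(f_i(w)-f_i(y)):f(y)\le f(w)\}$.

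The gap vanishes exactly at Pareto optimal points. Given a starting point $w^0$, our task is to find $\hat w$ with
$$f(\hat w)\le f(w^0)\qquad\text{and}\qquad u(\hat w)\le\varepsilon\,u(w^0). \tag{2}$$
The first requirement is the guarantee that distinguishes MGDA from minimizing a fixed weighted sum.

### 2.3 MGDA and RP-MGDA

For nonempty $B\subseteq[n]$, let $g_B(w)$ be the minimum-norm element of $\operatorname{conv}\{\nabla_Bf_i(w):i\in N(B)\}$, extended by zero outside $B$. It satisfies
$$\langle\nabla f_i(w),g_B(w)\rangle\ge\|g_B(w)\|^2\qquad(i\in N(B)). \tag{3}$$
A partition $\mathcal P$ of $[n]$ gives the direction $-\sum_{B\in\mathcal P}g_B(w)$ and the stopping residual
$$\Gamma_{\mathcal P}(w)=\Big(\sum_{B\in\mathcal P}\|g_B(w)\|^2\Big)^{1/2}.$$
MGDA uses a single block. RP-MGDA uses the partition obtained by repeatedly merging variables on a cycle of the objective–variable graph.

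## 3 Limitations of RP-MGDA and remediation

We first review related work, and then give a problem on which refined partitioning does not help.

### 3.1 Related works

The closest work is that of Hu & Yu (2025). They formalize the stopping condition of RP-MGDA as *refined Pareto stationarity* and place it between Pareto optimality and Pareto stationarity. They also study its sufficiency and the convergence of RP-MGDA to it. Proposition 1 shows that no condition of this kind is sufficient on all structures.

When every objective is strongly convex in *all* variables, linear and accelerated linear rates are known (Chen, Tang & Yang, 2024). This assumption fails as soon as one objective ignores one variable.

Several of our ingredients come from earlier work. Lemma 1 is a special case of the optimality conditions without constraint qualification developed by Ben-Israel, Ben-Tal & Charnes (1977). Our descent step is a moving-balls step (Auslender, Shefi & Teboulle, 2010) with a separate seminorm for each objective. The proof of its linear rate adapts an argument of Doikov & Nesterov (2021), who use a common norm.

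Our main technical contributions are the lower bound in Theorem 2 and the algorithm in Theorem 3. Acceleration is also known to fail in the different setting of relative smoothness (Dragomir et al., 2022; Aguirre & Ostrovskii, 2026). In our setting, every objective and every fixed weighted sum can be minimized at the accelerated rate. The obstruction comes from protecting all objectives at once.

### 3.2 The problem with loops

**An illustrative example.** Let
$$f_1=w_1^2+w_2^2,\qquad f_2=w_2^2+w_3^2,\qquad f_3=w_3^2+w_1^2 .$$
The variables form a loop, so RP-MGDA merges them and reduces to MGDA. It stops at $(0,0,1)$, because $\nabla f_1$ vanishes there. Yet the origin minimizes all three objectives.

**Remark 1** (Overlapping blocks). The block $\{3\}$ detects the improvement in this example. For other objectives with the same structure, only the full block detects one. A partition cannot contain both.

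## 4 Hereditary descent

In this section, we replace the partition by a condition on all blocks, which one convex program per iteration suffices to handle.

### 4.1 Why not choose a better partition?

Call two variables *twins* if the same objectives depend on them. The *reduced graph* is the bipartite dependency graph between objectives and twin classes.

**Proposition 1.** *If the reduced graph is a forest and $\mathcal P$ is the partition into twin classes, then $\Gamma_{\mathcal P}(w)=0$ implies Pareto optimality for every individually strictly convex problem.*

*Otherwise, for every partition $\mathcal P$, some individually strongly convex quadratic problem with this structure has a dominated point at which $\Gamma_{\mathcal P}=0$.*

### 4.2 Procedure of hereditary descent

**Definition 2.** A point $w$ is *hereditarily stationary* if $g_B(w)=0$ for every nonempty $B\subseteq[n]$. A direction $d\ne0$ is *improving* at $w$ if $\langle\nabla f_i(w),d\rangle<0$ whenever $\|d\|_i>0$.

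**Lemma 1.** *The following are equivalent:*

*(a) $w$ is hereditarily stationary;*

*(b) there is no improving direction at $w$;*

*(c) only $d=0$ satisfies $q_i(w;d)\le0$ for all $i$.*

*Every Pareto optimal point satisfies these conditions. Under individual strict convexity, they imply that no $y\ne w$ has $f(y)\le f(w)$.*

Lemma 1 and Proposition 1 are proved in Appendix A.1. Condition (c) suggests the step
$$d(w)=\operatorname*{argmin}_d\Big\{\sum_iq_i(w;d)\ :\ q_i(w;d)\le0\text{ for all }i\Big\}. \tag{4}$$
This program is feasible and has a strongly convex objective, so its solution is unique.

**Remark 2** (The condition cannot be strengthened). By (c), a hereditarily stationary point is Pareto optimal for a quadratic problem with the same structure and the same gradients at that point. No necessary condition based only on this information can exclude it.

### 4.3 Algorithm and analysis

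> **Algorithm 1: Hereditary descent**
>
> **Input:** sets $S_1,\dots,S_m$, constant $L$, starting point $w^0$.
>
> **For** $t=0,1,\dots$: query $w^t$, solve (4), and set $w^{t+1}=w^t+d(w^t)$.

The first theorem extends both guarantees of [RP].

**Theorem 1.** *For every structure, and without convexity, Algorithm 1 satisfies $f(w^{t+1})\le f(w^t)$. Its fixed points are exactly the hereditarily stationary points, and*
$$\sum_{t\ge0}\max_{\mathcal P}\Gamma_{\mathcal P}(w^t)^2\le2L\,u(w^0).$$
*If the problem is individually strictly convex and $\{w:f(w)\le f(w^0)\}$ is bounded, then $w^t$ converges to a Pareto optimal point $w^*$.*

Our main theorem gives the rate and shows that it cannot be improved.

**Theorem 2.** *Consider individually $\mu$-strongly convex problems.*

*(a) For every structure, Algorithm 1 converges to a Pareto optimal point $w^*$, and*
$$\tfrac\mu8\|w^T-w^*\|^2\le u(w^T)\le(1-1/\kappa)^T\,u(w^0).$$

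*(b) For every $\kappa\ge480$ and integer $T\ge0$, there are a structure and a distribution over problems on it, with $\mu=1$, $L=\kappa$ and $w^0=0$, for which the following holds. With probability at least $0.99$, the output $\hat w$ of any randomized algorithm making $T$ arbitrary queries either violates $f(\hat w)\le f(w^0)$ or satisfies*
$$u(\hat w)\ge\tfrac1{48}(1-240/\kappa)^{T+1}\,u(w^0)>0 .$$

*Hence, for $\kappa\ge480$ and $\varepsilon\le10^{-3}$, the minimax query complexity of (2) over all structures is $\Theta(\kappa\log(1/\varepsilon))$.*

The proofs are in Appendices A.2 and A.3. Part (b) also holds if a query reveals the germs of all objectives at the query point.

The hard problem rewards flow sent down a tree. Stiff objectives allow only an $O(1/\kappa)$ fraction of the available capacity to leave a hidden path at each level. Dependencies are assigned by hashing, so flow elsewhere in the tree creates almost no slack in those objectives. Each query uncovers only one more level of the path.

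### 4.4 When is acceleration possible?

The structure in Theorem 2(b) grows with $T$. The next theorem shows that this is unavoidable.

**Theorem 3.** *For every individually $\mu$-strongly convex problem and $\varepsilon\in(0,1)$, a deterministic algorithm that knows $\mu$ and $L$ solves (2) with*
$$O\Big(\sqrt{\kappa\min\{m,n,\kappa\}}\,\log(2m\kappa)+\sqrt\kappa\,\log(1/\varepsilon)\Big)$$
*queries, where the implied constant is absolute. Moreover, every $y$ with $f(y)\le f(\hat w)$ satisfies*
$$f_i(\hat w)-f_i(y)\le\varepsilon\,\big(f_i(w^0)-f_i(y)\big)\qquad\text{for all }i. \tag{5}$$

The algorithm and proof are in Appendix A.4. The bound involves no constraint qualification or bound on multipliers.

**Remark 3** (Optimality for a fixed structure). A single-objective problem embeds in any structure. Give every objective in $N(\{1\})$ the same function of $w_1$, and use $\frac\mu2\|w_j-w_j^0\|^2$ for all other dependencies. The classical lower bound (Nemirovski & Yudin, 1983) then shows that deterministic methods need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ queries, for $\kappa\ge2$, small $\varepsilon$ and high-dimensional $w_1$.

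## 5 Examples

We illustrate the results with exact calculations.

### 5.1 Arbitrary dependency matrices

The quadratic test problems of [RP] have the form $f_i=\sum_{j\in S_i}(w_j-a_{ij})^2$. Here $\mu=L=2$. By Theorem 2(a), Algorithm 1 reaches a Pareto optimal point in one step, for every dependency matrix and starting point. This includes the loop in §3.2.

### 5.2 A chain with a small residual and a large gap

Let $n\ge2$, and take
$$f_0=w_1^2,\qquad f_j=(w_j-1)^2+w_{j+1}^2\quad(1\le j<n),\qquad f_n=(w_n-1)^2 .$$
At $w=(-s,0,\dots,0)$ with $0<s<1$, the RP-MGDA residual is $2s$.

Put $y_j=s^{2^{1-j}}$. Then $f_0(y)=f_0(w)$, and $f_j(y)=1-y_j+y_j^2\le f_j(w)$ for $1\le j<n$. Also $f_n(y)\le f_n(w)-y_n$. Therefore $u(w)\ge s^{2^{1-n}}$.

For $n=11$ and $s=10^{-100}$, the gap exceeds $0.79$. Thus, even on a forest, a bound on the residual is much weaker than the gap bound in Theorem 2(a).

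## 6 Conclusions and discussion

Partitions certify Pareto optimality only when the reduced graph is a forest. Hereditary descent covers every structure, and its linear rate is minimax optimal up to a constant in the exponent. On each fixed structure, the accelerated rate is attainable after an initial phase.

Our bounds count queries and assume that explicit convex subproblems are solved exactly. These subproblems are more expensive than MGDA's minimum-norm problem. The hard instances have exponentially many objectives, and the best dependence of the initial phase on $m$ and $n$ remains open.

## A Appendix

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Suppose $d$ is improving, and let $B=\{j:d_j\ne0\}$. Every gradient indexed by $N(B)$ has negative inner product with $d$, so $g_B\ne0$. Thus (a) implies (b).

A nonzero $d$ with all $q_i(w;d)\le0$ is improving, so (b) implies (c).

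For a partition $\mathcal P$, put $d_{\mathcal P}=-L^{-1}\sum_{B\in\mathcal P}g_B$. By (3),
$$q_i(w;d_{\mathcal P})\le-\frac1{2L}\sum_{B\in\mathcal P:\,i\in N(B)}\|g_B\|^2 . \tag{6}$$
Every nonempty set is a block of some partition, so (c) implies (a).

A short step along an improving direction dominates $w$, so Pareto optimal points satisfy (b). Finally, under individual strict convexity, if $y\ne w$ and $f(y)\le f(w)$, then $y-w$ is improving. ∎

*Proof of Proposition 1.* Let $\mathcal P$ consist of the twin classes. Suppose that $\Gamma_{\mathcal P}(w)=0$ and that $d$ is improving. Restrict the reduced graph to the classes $B$ with $d_B\ne0$ and their neighbors. Direct an edge from $i$ to $B$ if $\langle\nabla_Bf_i(w),d_B\rangle<0$, and from $B$ to $i$ otherwise.

Every class has an outgoing edge, because $g_B=0$. Every objective has one, because $\|d\|_i>0$ and $d$ is improving. Hence the graph contains a cycle. On a forest, Lemma 1 therefore gives Pareto optimality.

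Now suppose the reduced graph has a cycle, and fix any partition. Any gradients at $0$ compatible with the structure are realized by linear functions plus $\frac12\|w\|_i^2$. It suffices to choose gradients for which $\Gamma_{\mathcal P}(0)=0$ and an improving direction exists. We use only the first coordinate of each variable, and set unspecified derivatives to zero.

*Case 1: some block contains two variables that are not twins.* Name them $j,j'$ so that some $f_i$ depends on $j'$ but not on $j$. Set $\partial_jf_l=1$ for all $l\in N(\{j\})$. This block has zero residual because $\nabla f_i=0$, and all gradients vanish on the other blocks. Decreasing $w_j$ is improving.

*Case 2: every block consists of twins.* Take a cycle $j_1,i_1,\dots,j_k,i_k$, where the $j_s$ represent distinct twin classes and $j_{k+1}=j_1$. These variables lie in distinct blocks. Set $\partial_{j_{s+1}}f_{i_s}=-1$, and set every other $\partial_{j_s}f_i$ with $i\in N(\{j_s\})$ to $2$.

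Each block meeting the cycle has two oppositely directed gradients, so $\Gamma_{\mathcal P}(0)=0$. Decreasing all $w_{j_s}$ at unit speed gives every affected objective a derivative of at most $-1$. ∎

### A.2 Proofs of Theorem 1 and Theorem 2(a)

Write $F=\sum_if_i$.

*Proof of Theorem 1.* Monotonicity follows from (1). By (6), $d_{\mathcal P}$ is feasible in (4), with objective value at most $-\Gamma_{\mathcal P}^2/(2L)$. Together with Lemma 1, this identifies the fixed points. It also gives
$$F(w^t)-F(w^{t+1})\ge\frac1{2L}\max_{\mathcal P}\Gamma_{\mathcal P}(w^t)^2 .$$
Summing and using $F(w^0)-F(w^T)\le u(w^0)$ proves the bound.

Under the additional assumptions, the iterates lie in a compact set and $u(w^0)<\infty$. Each $\|g_B\|$ is continuous, so all cluster points are hereditarily stationary. By monotonicity they have the same objective vector. Lemma 1 shows that they coincide and are Pareto optimal. ∎

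*Proof of Theorem 2(a).* The function $F$ is strongly convex, so its sublevel sets are compact and Theorem 1 applies. For all $w,y$, individual strong convexity gives
$$q_i\Big(w;\frac{y-w}\kappa\Big)=\frac1\kappa\Big(\langle\nabla f_i(w),y-w\rangle+\frac\mu2\|y-w\|_i^2\Big)\le\frac{f_i(y)-f_i(w)}\kappa. \tag{7}$$
Choose $y$ attaining $u(w^t)$. Then $(y-w^t)/\kappa$ is feasible in (4), so $F(w^t)-F(w^{t+1})\ge u(w^t)/\kappa$. Since $f(w^{t+1})\le f(w^t)$,
$$u(w^{t+1})\le u(w^t)-\big(F(w^t)-F(w^{t+1})\big)\le(1-1/\kappa)\,u(w^t).$$

The midpoint $z$ of $w^T$ and $w^*$ satisfies $f_i(z)\le f_i(w^T)-\frac\mu8\|w^T-w^*\|_i^2$ for all $i$. Summing gives the distance bound. ∎

### A.3 Proof of Theorem 2(b)

**Parameters.** Put
$$k=T+1,\quad\rho_j=(1-240/\kappa)^j,\quad\eta=\rho_k/\kappa,\quad\delta=\rho_k/8,\quad R=3^{k+2},\quad M=kR^2/\delta .$$
Fix a prime $r\ge1000k^2R/\eta$.

Assign to each *key* $c\in\mathbb F_r^3$ a word $\beta(c)\in\{0,1\}^{\mathbb F_r}$, so that the words of distinct keys differ in at least $r/4$ positions. Such words exist: by Hoeffding's inequality, a random assignment fails with probability at most $r^6e^{-r/8}<1$.

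Consider the tree whose depth-$j$ nodes are the sequences of $j$ keys, for $0\le j\le k$. The root is $\varnothing$, and $vc$ denotes a child of $v$. For a depth-$j$ node $v$, let $h_v$ be the polynomial over $\mathbb F_r$ whose $3j$ coefficients are the entries of $v$. The polynomials of distinct nodes of equal depth agree at fewer than $3k$ points. This is the polynomial design of Nisan & Wigderson (1994).

Draw independent uniform keys $c_1,\dots,c_k$. The *hidden path* consists of the nodes $v_j=(c_1,\dots,c_j)$, for $0\le j\le k$.

**Variables.** There is a scalar $p_v$ for each node. There is also a scalar $x_{v,l,b}$ for each internal node $v$, position $l\in\mathbb F_r$ and bit $b$. Abbreviate $\sigma_{v,l,b}=\sum_{c:\beta_l(c)=b}p_{vc}$.

**Objectives.** There are three groups.

1. *Flow objectives.* Consider the linear forms
$$-p_v,\qquad p_v-\sum_cp_{vc},\qquad\sum_cp_{vc}-3p_v,\qquad\sigma_{v,l,b}-x_{v,l,b},\qquad x_{v,l,b}-3\sigma_{v,l,b},$$
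the first for all nodes and the others for internal nodes. For each such form $\ell$, include the objective $M\ell$ plus half the sum of squares of the variables occurring in $\ell$.

2. *Hashed objectives.* For $0\le j<k$, $l,a\in\mathbb F_r$ and $b\in\{0,1\}$, let $X$ collect the variables $x_{v,l,b}$ with $v$ of depth $j$ and $h_v(l)=a$. If this collection is nonempty, include
$$f_{j,l,a,b}=\tfrac12\|X\|^2-\rho_j\langle\mathbf 1,X\rangle+\tfrac{\kappa-1}2\operatorname{dist}(X,C)^2 .$$
Normally $C=C^0:=\{X\ge0:\langle\mathbf 1,X\rangle\le R\}$. If $a=h_{v_j}(l)$ and $b\ne\beta_l(c_{j+1})$, we call the objective a *trap* and instead use $C=C^0\cap\{x_{v_j,l,b}\le\eta\}$.

3. *Root objectives.* Include a cap $\frac12p_\varnothing^2-p_\varnothing$ and a reward $\frac12p_\varnothing^2-M'p_\varnothing$. Choose $M'\ge2$ to be at least the sum of $-\min f_i$ over all objectives other than the reward, for every hidden path.

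Half the squared distance to a nonempty closed convex set is convex and has a $1$-Lipschitz gradient. Hence every objective is $1$-strongly convex and $\kappa$-smooth in its own variables. All objectives vanish at $0$, and the structure does not depend on the hidden path.

Let $W$ be the set where $p_\varnothing\le2$ and all the forms $\ell$ are nonpositive. It does not depend on the path, and it contains $\{f\le0\}$. On $W$, all variables are nonnegative, and
$$\sum_{v\text{ of depth }j}p_v\le2\cdot3^j,\qquad x_{v,l,b}\le9p_v . \tag{8}$$
In particular, each variable and each sum $\langle\mathbf 1,X\rangle$ is at most $R-1$. The reward can decrease by at most $2M'$ on $W$, so $u(0)\le3M'$.

**Step 1: little flow can leave the path.** Suppose $f(w)\le0$. We claim that, for $j<k$,
$$e_j:=\sum_{c\ne c_{j+1}}p_{v_jc}\le20\rho_j/\kappa. \tag{9}$$
Let $b_l=1-\beta_l(c_{j+1})$ and $\xi_l=x_{v_j,l,b_l}$. Let $\zeta_l$ be the sum of the other variables in the trap containing $\xi_l$. Bars denote averages over $l$.

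The distance property of the words gives $\bar\xi\ge e_j/4$. Each other depth-$j$ node contributes to fewer than $3k$ of these traps, so (8) gives $\bar\zeta\le3kR/r\le\eta$.

In the trap containing $\xi_l$, both $\|X\|$ and $\operatorname{dist}(X,C)$ are at least $(\xi_l-\eta)_+$. Since the trap is nonpositive,
$$\tfrac\kappa2(\xi_l-\eta)_+^2\le\rho_j(\xi_l+\zeta_l).$$
Average over $l$, apply Jensen's inequality, and use $\eta\le\rho_j/\kappa$. For $s=\kappa\bar\xi/\rho_j$, this yields $(s-1)_+^2\le2(s+1)$. Thus $s<5$, which proves (9).

**Step 2: missing the hidden leaf leaves a large gap.** Suppose $f(w)\le0$ and $p_{v_k}\le\eta$. Iterating $p_{v_j}\le p_{v_{j+1}}+e_j$ gives, for $j<k$,
$$p_{v_j}\le\sum_cp_{v_jc}\le\eta+\frac{20}\kappa\sum_{s\ge j}\rho_s=\eta+\frac{\rho_j}{12}\le\frac{\rho_j}6 .$$
Consequently $x_{v_j,l,\beta_l(c_{j+1})}\le\rho_j/2$.

Put $\delta_j=\delta(1+j/k)$. Increase $p_{v_j}$ by $\delta_j$ for all $j\le k$, and increase $x_{v_j,l,\beta_l(c_{j+1})}$ by $2\delta_{j+1}$ for all $j<k$ and all $l$. No objective increases:

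- A form $\ell$ involving a changed variable changes by $-\delta_j$, $\delta_j-\delta_{j+1}$, $\delta_{j+1}-3\delta_j$ or $-\delta_{j+1}$. Each is at most $-\delta/k$, so $M\ell$ decreases by at least $R^2$. At most two of its variables change, and they remain in $[0,R]$. The quadratic part therefore increases by at most $R^2$.
- No trap contains a changed variable. In the other hashed objectives, $X$ stays in $C^0$. A changed coordinate stays at most $\rho_j/2+4\delta\le\rho_j$, a range on which $\frac12x^2-\rho_jx$ decreases.
- The root variable stays below $1$. Hence the cap decreases, and the reward decreases by at least $(M'-1)\delta\ge M'\delta/2$.

It follows that $u(w)\ge M'\rho_k/16\ge\rho_k\,u(0)/48$. Also $u(0)\ge u(w)>0$.

**Step 3: $T$ queries do not find the leaf.** Fix the algorithm's random seed. Let $I_t$ be the problem in which all traps at depths $j\ge t$ use $C^0$. It depends only on $c_1,\dots,c_t$.

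In a *reference run*, answer the $t$-th query according to $I_t$, for $t=1,\dots,T$. The $t$-th query point then depends only on $c_1,\dots,c_{t-1}$, and the output is independent of $c_k$.

Say that a point *exposes* an internal node $v$ if, for some hashed objective, the projection of $X$ onto $C^0$ has a coordinate indexed by $v$ that is at least $\eta$. There are at most $2r^2$ hashed objectives per depth. Each projection has at most $R/\eta$ such coordinates. Thus any point exposes at most $2r^2R/\eta$ nodes per depth.

For $t\le j<k$, conditionally on $c_1,\dots,c_{t-1}$, the node $v_j$ is uniform on at least $r^3$ nodes. The probability that some query $t$ exposes some $v_j$ with $j\ge t$ is therefore at most $2k^2R/(\eta r)\le0.002$.

Suppose this does not happen. For each trap at depth $j\ge t$, the projection onto $C^0$ lies in $C$ at the $t$-th query point. By continuity, the same holds in a neighborhood. The two distance functions agree there, so the true problem agrees locally with $I_t$. By induction on $t$, the true run equals the reference run.

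Finally, a point of $W$ has at most $R/\eta$ leaves with $p_v>\eta$. The probability that the reference output lies in $W$ and has $p_{v_k}>\eta$ is at most $R/(\eta r^3)\le0.001$.

Hence, with probability at least $0.997$, the true output either violates $f\le0$ or satisfies the hypotheses of Step 2. Averaging over the seed proves (b). The complexity statement follows from (a), (b) and $1-240/\kappa\ge e^{-480/\kappa}$. ∎

### A.4 Proof of Theorem 3

The algorithm follows a short-step central path (Renegar, 1988) in the space of objective weights. Near each point of the path, it uses the accelerated minimax scheme of Nesterov (2004, §2.3). We include the proof of that scheme because we need it for infinite families.

**Lemma 2.** *Let $\varphi=\sup_\lambda F_\lambda$ be finite, where every $F_\lambda$ is $a$-strongly convex and $A$-smooth in a common Euclidean norm. Put $\theta=\sqrt{a/A}$. After evaluating the values and gradients of the family at $s$ points, one can reduce $\varphi-\min\varphi$ to at most $2(1-\theta)^s$ times its initial value.*

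*Proof.* Start with $v=w$, and iterate
$$y=\frac{w+\theta v}{1+\theta},\qquad w^+=\operatorname*{argmin}_z\Big\{\sup_\lambda\big[F_\lambda(y)+\langle\nabla F_\lambda(y),z-y\rangle\big]+\tfrac A2\|z-y\|^2\Big\},\qquad v^+=w+\frac{w^+-w}\theta .$$
The model is $A$-strongly convex and lies between $\varphi$ and $\varphi+\frac{A-a}2\|\cdot-y\|^2$. Hence, for all $z$,
$$\varphi(w^+)+\tfrac A2\|z-w^+\|^2\le\varphi(z)+\tfrac{A-a}2\|z-y\|^2 .$$
Let $w^*$ minimize $\varphi$, and take $z=(1-\theta)w+\theta w^*$. Then
$$z-w^+=\theta(w^*-v^+),\qquad z-y=\theta\,\frac{(w^*-v)+\theta(w^*-w)}{1+\theta}.$$
Convexity of the squared norm and strong convexity of $\varphi$ give
$$\tfrac{A-a}2\|z-y\|^2\le\tfrac a2(1-\theta)\big(\|w^*-v\|^2+\theta\|w^*-w\|^2\big),$$
$$\varphi(z)\le(1-\theta)\varphi(w)+\theta\varphi(w^*)-\tfrac a2\theta(1-\theta)\|w^*-w\|^2 .$$
So $\varphi(w)-\varphi(w^*)+\frac a2\|v-w^*\|^2$ contracts by $1-\theta$. Initially it is at most $2(\varphi(w)-\varphi(w^*))$. ∎

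*Proof of Theorem 3.* Translate so that $w^0=0$ and $f(0)=0$.

**Step 1: remove variables that cannot move.** This is the reduction of Abrams & Kerzner (1978). Start with $B=[n]$. While $B\ne\emptyset$ and $g_B(0)=0$, choose convex weights $\lambda$ on $N(B)$ with $\sum_i\lambda_i\nabla_Bf_i(0)=0$, and remove from $B$ every $S_i$ with $\lambda_i>0$.

If $y$ is supported in $B$ and $f(y)\le0$, then
$$0\ge\sum_i\lambda_if_i(y)\ge\frac\mu2\sum_i\lambda_i\|y\|_i^2 .$$
By induction, every $y$ with $f(y)\le0$ vanishes on all removed variables.

If $B$ becomes empty, return $0$. Otherwise, restrict to the variables in $B$ and the objectives in $N(B)$. The discarded objectives satisfy (5) trivially. We may therefore assume $g:=g_{[n]}(0)\ne0$.

**Step 2: a barrier on the weights.** For $\lambda>0$, let $s_j(\lambda)=\sum_{i:j\in S_i}\lambda_i$, so that $\sum_i\lambda_i\|d\|_i^2=\sum_js_j(\lambda)\|d_j\|^2$. Define
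$$H(\lambda)=\begin{cases}\sum_i\log\lambda_i,&m\le n,\\[2pt] \sum_j\log s_j(\lambda)+\frac1m\sum_i\log\lambda_i,&m>n.\end{cases}$$
The total weight of the logarithms is $\nu=\min\{m,n+1\}$. We have $\langle\nabla H(\lambda),\lambda\rangle=\nu$ and $\partial_iH(\lambda)\ge1/(m\lambda_i)$.

Let $D(\lambda',\lambda)=H(\lambda)+\langle\nabla H(\lambda),\lambda'-\lambda\rangle-H(\lambda')$. This is the corresponding weighted sum of terms $\psi(z)=z-1-\log z$, where $z$ is the ratio of a logarithm's arguments at $\lambda'$ and $\lambda$. Since $\psi(1/2)$ and $\psi(2)$ exceed $1/6$,
$$D(\lambda',\lambda)\le\tfrac16\quad\Longrightarrow\quad\tfrac12<s_j(\lambda')/s_j(\lambda)<2\ \text{ for all }j. \tag{10}$$
For $a>-1$, we have $\max_z(a\log z-\psi(z))=(1+a)\log(1+a)-a\le a^2$. Hence
$$a\big(H(\lambda')-H(\lambda)\big)\le D(\lambda',\lambda)+a^2\nu. \tag{11}$$

**Step 3: normalize the weights.** Define
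$$G(\lambda)=-\min_w\langle\lambda,f(w)\rangle,\qquad Q(\lambda)=-\min_d\sum_i\lambda_i\big(\langle\nabla f_i(0),d\rangle+\tfrac12\|d\|_i^2\big).$$
Both are convex, positively homogeneous and differentiable on $\lambda>0$, and $Q/L\le G\le Q/\mu$. The function $Q$ is known after the first query.

Taking $d=-g$ and using (3) gives $Q(\lambda)\ge\frac12\|g\|^2\sum_i\lambda_i$. Thus $Q-H$ has a minimizer $\lambda^0>0$. Put
$$c=\nabla Q(\lambda^0)=\nabla H(\lambda^0)>0,\qquad\Lambda=\{\lambda>0:\langle c,\lambda\rangle=\nu\}.$$
Then $\lambda^0$ maximizes $H$ on $\Lambda$. Convexity and homogeneity give $Q(\lambda)\ge\langle c,\lambda\rangle$, with equality at $\lambda^0$. Therefore
$$G\ge\nu/L\ \text{ on }\Lambda,\qquad G(\lambda^0)\le\nu/\mu. \tag{12}$$

For $\tau>0$, set
$$\mathcal L_\tau(w,\lambda)=\langle\lambda,f(w)\rangle+\tau H(\lambda),\qquad\varphi_\tau(w)=\max_{\lambda\in\Lambda}\mathcal L_\tau(w,\lambda),\qquad E_\tau(w)=\frac{\varphi_\tau(w)-\min\varphi_\tau}\tau .$$
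The maximizer $\lambda_\tau(w)$ exists and is unique, since $\Lambda$ is bounded and $H$ is strictly concave and tends to $-\infty$ at its boundary.

Let $\lambda_\tau^*$ maximize $\tau H-G$ on $\Lambda$, and let $w_\tau$ minimize $\langle\lambda_\tau^*,f\rangle$. Since $\nabla G(\lambda^*_\tau)=-f(w_\tau)$, the first-order condition gives $\lambda_\tau^*=\lambda_\tau(w_\tau)$. This pair is therefore a saddle point, and
$$\min\varphi_\tau=\tau H(\lambda_\tau^*)-G(\lambda_\tau^*)\le\mathcal L_\tau(w,\lambda_\tau^*)\quad\text{for all }w. \tag{13}$$

If $\lambda$ maximizes $\mathcal L_\tau(w,\cdot)$ on a convex subset of $\Lambda$ containing $\lambda'$, then first-order optimality gives
$$\mathcal L_\tau(w,\lambda')\le\mathcal L_\tau(w,\lambda)-\tau D(\lambda',\lambda). \tag{14}$$
Also $\varphi_\tau(0)=\tau H(\lambda^0)$ and $\min\varphi_\tau\ge\tau H(\lambda^0)-G(\lambda^0)$. With (12)–(14), we obtain
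$$D\big(\lambda_\tau^*,\lambda_\tau(w)\big)\le E_\tau(w),\qquad E_\tau(0)\le\frac\nu{\mu\tau}. \tag{15}$$

**Step 4: local acceleration.** Suppose $E_\tau(\bar w)\le1/6$ and $0<\alpha\le1/6$. We show that $O(\sqrt\kappa\log(1/\alpha))$ queries produce $w$ with $E_\tau(w)\le\alpha$.

Let $\bar\lambda=\lambda_\tau(\bar w)$, and define
$$\Lambda'=\{\lambda\in\Lambda:\tfrac14\le s_j(\lambda)/s_j(\bar\lambda)\le4\text{ for all }j\},\qquad\tilde\varphi=\max_{\lambda\in\Lambda'}\mathcal L_\tau(\cdot,\lambda).$$
By (10) and (15), each ratio $s_j(\lambda_\tau^*)/s_j(\bar\lambda)$ lies in $(1/2,2)$, so $\lambda_\tau^*\in\Lambda'$. Since $\tilde\varphi\le\varphi_\tau$, (13) gives $\min\tilde\varphi=\min\varphi_\tau$.

Use the norm $(\sum_js_j(\bar\lambda)\|d_j\|^2)^{1/2}$. In it, every $\mathcal L_\tau(\cdot,\lambda)$ with $\lambda\in\Lambda'$ is $\mu/4$-strongly convex and $4L$-smooth. Lemma 2 yields $w$ with $\tilde\varphi(w)-\min\varphi_\tau\le\tau\alpha$ in the stated number of queries.

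Let $\tilde\lambda$ attain $\tilde\varphi(w)$. By (13) and (14), $D(\lambda_\tau^*,\tilde\lambda)\le\alpha$. By (10), each ratio $s_j(\tilde\lambda)/s_j(\bar\lambda)$ then lies strictly between $1/4$ and $4$. So $\tilde\lambda$ is a local maximizer on $\Lambda$, and by concavity a global one. Hence $\varphi_\tau(w)=\tilde\varphi(w)$, as required.

**Step 5: reach $\tau_*=1/(3L)$.** We find a point with $E_{\tau_*}\le1/6$.

*Case $\nu\le\kappa$.* Let $\tau'=(1-a)\tau$ with $0<a\le1/(10\sqrt\nu)$, and let $\lambda=\lambda_\tau(w)$. By (14), and (11) applied with $-a$,
$$\varphi_{\tau'}(w)\le\varphi_\tau(w)-a\tau H(\lambda)+\tau a^2\nu .$$
By (13), (11) and (15),
$$\min\varphi_{\tau'}\ge\min\varphi_\tau-a\tau H(\lambda_\tau^*)\ge\min\varphi_\tau-a\tau H(\lambda)-\tau\big(E_\tau(w)+a^2\nu\big).$$
Subtracting gives $(1-a)E_{\tau'}(w)\le2E_\tau(w)+2a^2\nu$.

Thus $E_\tau(w)\le1/100$ implies $E_{\tau'}(w)\le1/6$, and Step 4 restores the bound $1/100$ in $O(\sqrt\kappa)$ queries. By (15), we can start at $w=0$ and $\tau=100\nu/\mu$. We reach $\tau_*$ in $O(\sqrt\nu\log(2\nu\kappa))$ stages.

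*Case $\nu>\kappa$.* Write $\varphi_{\tau_*}=\Phi\circ f$, where $\Phi(z)=\max_{\lambda\in\Lambda}(\langle\lambda,z\rangle+\tau_*H(\lambda))$ is convex and nondecreasing. Starting from $0$, repeatedly move by a minimizer of $d\mapsto\Phi(f(w)+q(w;d))$, where $q=(q_1,\dots,q_m)$.

By (1), and (7) with $y=w_{\tau_*}$, each step contracts $E_{\tau_*}$ by $1-1/\kappa$. Since $E_{\tau_*}(0)\le3\nu\kappa$, it suffices to take $O(\kappa\log(2\nu\kappa))$ steps.

**Step 6: the output.** Set $\tau=\tau_*$, and apply Step 4 once more to obtain $\hat w$ with $E_\tau(\hat w)\le\varepsilon/(6m)$. The total number of queries is as claimed.

Let $f(y)\le f(\hat w)$ and $\lambda=\lambda_\tau(y)$. Monotonicity gives $E_\tau(y)\le1/6$. The Lagrange condition for $\lambda$ reads
$$-f(y)=\tau\nabla H(\lambda)+\pi c$$
for some scalar $\pi$. Take the inner product with $\lambda$. Using (12), (13), (15), and (11) with $a=1$, we get
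$$\pi\nu=G(\lambda_\tau^*)-\tau\big(H(\lambda_\tau^*)-H(\lambda)\big)-\tau E_\tau(y)-\tau\nu\ \ge\ 3\tau\nu-\tau\big(2E_\tau(y)+2\nu\big)>0 .$$
Therefore
$$-f_i(y)\ge\frac\tau{m\lambda_i}>0\qquad\text{for all }i. \tag{16}$$
Taking $y=\hat w$ shows that $f(\hat w)\le f(0)$.

For general $y$ with $f(y)\le f(\hat w)$,
$$\langle\lambda,f(\hat w)-f(y)\rangle\le\varphi_\tau(\hat w)-\varphi_\tau(y)\le\tau\varepsilon/m .$$
Every term on the left is nonnegative. With (16), this gives
$$f_i(\hat w)-f_i(y)\le\frac{\tau\varepsilon}{m\lambda_i}\le-\varepsilon f_i(y),$$
which is (5). Summing over $i$ and taking the supremum over $y$ gives $u(\hat w)\le\varepsilon u(0)$. ∎
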